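# Sum-of-Squares Control of Linearly Solvable Networks Can Fail at Every Degree under Noise of Order 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Horowitz and Burdick construct stochastic control Lyapunov functions by imposing polynomial inequalities on a desirability function and certifying them with a hierarchy of sum of squares (SOS) programs. This paper shows that the certification step can fail at every degree. For a family of random networks, it also determines the noise level at which this happens, up to constant factors. The networks have $n$ states, one input, a homogeneous quintic drift and a bounded number of couplings per state. With high probability, $|x|^2$ is a Lyapunov function at every noise variance $\sigma^2\le1$, and the polynomial inequalities have a quadratic solution for suitable SOS costs. Nevertheless, when $\sigma^2\ge C/n$ the hierarchy is infeasible at every degree, for every positive definite SOS cost and every domain with the origin strictly inside. When $\sigma^2\le c/n$ it is feasible for a suitable cost. Thus arbitrarily weak noise, in high enough dimension, invalidates the converse SOS Lyapunov theorem for homogeneous systems. An explicit three-state example with an exact threshold is also given.

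## I. INTRODUCTION

When the noise in a control system matches its control penalty, a logarithmic change of variable makes the Hamilton–Jacobi–Bellman (HJB) equation linear [3], [4]. Leong, Horowitz and Burdick [1], [2] use this fact to make the search for a stochastic control Lyapunov function convex. They relax the linear equation to polynomial inequalities, and then replace each inequality by an SOS condition. Their stability and suboptimality guarantees apply whenever the resulting semidefinite program is feasible.

Those authors note that the program may be infeasible at a given degree, and that the SOS restriction may prevent convergence [2, Remark 17 and Sec. 4.1]. A natural improvement would be a converse theorem: if the polynomial inequalities can be solved, then some level of the SOS hierarchy is feasible. The deterministic theory supports this hope. Ahmadi and Parrilo [5] showed that SOS programming can miss a Lyapunov function of a fixed degree. They also proved that a homogeneous vector field with a strict homogeneous polynomial Lyapunov function always has an SOS one of higher degree.

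This paper shows that the converse theorem is false for linearly solvable systems, by a margin that grows with the dimension. On typical sparse quintic networks with $n$ states, a quadratic function solves the polynomial inequalities up to noise variance $1$. The largest variance that the whole SOS hierarchy can handle, over all degrees and all SOS costs, is $\Theta(1/n)$. The failure survives small changes of the leading coefficients and arbitrary changes of the higher-order terms.

The negative results of [6]–[8] concern systems for which polynomial Lyapunov or drift functions do not exist, or must have high degree. Here a quadratic one exists, and only its certificate is missing. Convergence rates for SOS hierarchies [9], [10] rely on making inequalities strict. That is impossible here, because the HJB inequality is an equality at the equilibrium.

The proof has two steps. First, noise limits the order to which a Lyapunov function can vanish at the origin, whatever its degree. This is a local form of the classical instability of high moments under multiplicative noise [11]. Second, an SOS certificate of low order can be transferred from the given network to one that has no Lyapunov form at all.

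The transfer is built from the pseudo-expectation of Grigoriev [12] and Schoenebeck [13] for parity constraints; see [14] for its use on quartic polynomials. Passing to lowest-order terms is a standard way to rule out SOS representations [15]. The matching positive result adapts Reznick's method of uniform denominators [16].

Section II recalls the two programs. Section III reduces feasibility to a condition at the origin. Section IV analyzes the random networks and proves the main result, Theorem 13. Section V treats the three-state example, and Section VI concludes.

## II. BACKGROUND

### A. Notation

A *form* is a homogeneous polynomial. The *initial form* $\operatorname{in}(F)$ of a smooth function $F$ is the first nonzero homogeneous term of its Taylor series at $0$. Its degree is the *order* of $F$, which is infinite if there is no such term.

Write $M_j=\sum_{i=1}^n x_i^j$, so that $M_2=|x|^2$. The following two forms are SOS:

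$$M_2M_6-M_4^2=\sum_{i<j}x_i^2x_j^2(x_i^2-x_j^2)^2, \tag{1}$$

$$n^2M_6-M_2^3=\sum_{i<j}(nx_i^2+nx_j^2+M_2)(x_i^2-x_j^2)^2. \tag{2}$$

### B. The Linear HJB Equation

Consider

$$dx=(f(x)+G(x)u)\,dt+B(x)\,d\omega,$$

where $f,G,B$ are polynomial and vanish at $0$, and $\omega$ is a Brownian motion with covariance $\Sigma_\epsilon$. The running cost is $q(x)+\frac12u^TRu$ and the exit cost is $\phi$. The system is *linearly solvable* if, for some $\lambda>0$,

$$\lambda GR^{-1}G^T=B\Sigma_\epsilon B^T=:\Sigma .$$

Let $\mathcal L=f^T\nabla+\frac12\operatorname{Tr}(\Sigma\nabla^2)$. The substitution $V=-\lambda\log\Psi$ turns the HJB equation into $\mathcal L\Psi=q\Psi/\lambda$, with boundary value $\psi=e^{-\phi/\lambda}$.

Throughout, a *cost* is a polynomial $q$ that is positive definite on the domain. An *SOS cost* is a cost that is a sum of squares. A *domain* is a compact set $\Omega=\{g_1\ge0,\dots,g_m\ge0\}$ with polynomials satisfying $g_j(0)>0$. The *standard domain* is $\{1-M_2\ge0\}$ with $\phi=\lambda(\log2)M_2$, so that $\psi=\frac12$.

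The examples have a single input and a single noise channel:

$$G=B=(x_1^3,\dots,x_n^3)^T,\qquad \Sigma_\epsilon=\sigma^2,\qquad R=\lambda/\sigma^2 . \tag{3}$$

Such a system is linearly solvable for every $\sigma>0$. With $p=-x^Tf$, it satisfies

$$-\tfrac12\mathcal LM_2=p-\tfrac12\sigma^2M_6. \tag{4}$$

### C. The Polynomial and SOS Programs

The polynomial program of [1], denoted **(P)**, minimizes $\epsilon$ over polynomials $\Psi_l,\Psi_u$ subject to

$$
\begin{aligned}
&\mathcal L\Psi_l-q\Psi_l/\lambda\ge0 &&\text{on }\Omega, &&(5a)\\
&\mp\partial_i\Psi_l\ge0 &&\text{on }\Omega\cap\{\pm x_i\ge0\}, &&(5b)\\
&\Psi_l(0)=1, && &&(5c)\\
&q\Psi_u/\lambda-\mathcal L\Psi_u\ge0,\quad \epsilon-\Psi_u+\Psi_l\ge0 &&\text{on }\Omega, &&(5d)\\
&0\le\Psi_l\le\psi\le\Psi_u &&\text{on }\partial\Omega. &&(5e)
\end{aligned}
$$

The preordering $P(\Omega)$ consists of sums of products of the $g_j$ with SOS coefficients. The SOS program, denoted **(S)**, requires each polynomial in (5a), (5b) and (5d) to lie in the preordering of the corresponding set. It certifies (5e) by sums of squares modulo the boundary equations. The sign in the SOS version of (5a) is taken from [2, Eq. (14)]. Bounding the degrees of the unknown polynomials gives the levels of the hierarchy.

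The following test provides feasible points.

**Proposition 1.** *On the standard domain, let $r\ge1$ be an integer and put $Q=-\frac12\mathcal LM_2^r-q/\lambda$. Take $\Psi_l=1-\frac12M_2^r$, $\Psi_u=1$ and $\epsilon=\frac12$. This point is feasible for (P) if $Q\ge0$ on $\Omega$. It is feasible for (S) if $Q$ and $q$ are SOS.*

*Proof.* The polynomial in (5a) is $Q+qM_2^r/(2\lambda)$. Those in (5b) are $\pm rx_iM_2^{r-1}$. Those in (5d) are $q/\lambda$ and

$$\tfrac12(1-M_2^r)=\tfrac12(1-M_2)(1+M_2+\dots+M_2^{r-1}).$$

The last expression also equals $\Psi_l-\frac12$, which gives (5e). ∎

## III. LOCAL SUM-OF-SQUARES CERTIFICATES

This section extracts from (S) a necessary condition that does not involve the degree, the cost or the domain.

Call a smooth function *initially SOS* if its initial form is SOS or its order is infinite. Nonzero SOS forms cannot cancel, so this class is closed under sums and products. It contains all squares and all functions that are positive at $0$. In particular, it contains $P(\Omega)$.

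**Definition 2.** A *local SOS certificate* is a $C^\infty$ function $W$ on a neighborhood of $0$ such that $W$ is positive definite, $\mathcal LW\le0$, and both $W$ and $-\mathcal LW$ are initially SOS.

**Proposition 3.** *If $q$ is an SOS cost and $\Psi_l$ satisfies the SOS versions of (5a)–(5c), then $W=1-\Psi_l$ is a local SOS certificate.*

*Proof.* Work in a ball around $0$ that lies in $\Omega$ and on which $\Psi_l>0$. The identity

$$-\mathcal LW=(\mathcal L\Psi_l-q\Psi_l/\lambda)+q\Psi_l/\lambda \tag{6}$$

shows that $-\mathcal LW$ is initially SOS, and positive away from $0$. By (5b), $x^T\nabla W\ge0$, so $W\ge0$. A zero of $W$ other than the origin would be a local minimum, where $\mathcal LW\ge0$. Hence $W$ is positive definite, and $U=\operatorname{in}(W)$ has even degree $k\ge2$.

The SOS version of (5b) gives $\partial_iW=h+x_ih'$ with $h,h'\in P(\Omega)$. When nonzero, $h$ has even order and $x_ih'$ has odd order, so their initial forms cannot cancel. If $\partial_iU\ne0$, then it is the initial form of $\partial_iW$ and has odd degree. It therefore equals $x_i\operatorname{in}(h')$. Thus each $x_i\partial_iU$ is SOS, and so is $kU=\sum_ix_i\partial_iU$. ∎

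**Remark 4.** Definition 2 also covers certificates in any smooth basis, and certificates for the nonlinear HJB inequality. Indeed, $W=1-e^{-V/\lambda}$ satisfies

$$\mathcal LW=\lambda^{-1}e^{-V/\lambda}\left(\mathcal LV-\tfrac12\nabla V^TGR^{-1}G^T\nabla V\right).$$

The first paragraph of the proof also shows that any feasible point of (P) gives a local Lyapunov function for the uncontrolled system. An example separating (P) from (S) must therefore be stable without control.

The deterministic converse theorem in [5] is proved by raising a Lyapunov function to a high power. The next proposition shows how noise prevents this.

**Proposition 5.** *Let $a,v>0$. Suppose that, near $0$,*

$$x_if_i(x)\ge-ax_i^6\quad\text{and}\quad\Sigma_{ii}(x)\ge vx_i^6\qquad\text{whenever }|x_i|=\|x\|_\infty .$$

*Then every smooth positive definite $W$ with $\mathcal LW\le0$ near $0$ has order at most $1+2a/v$.*

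*Proof.* Otherwise $W=o(\|x\|_\infty^\kappa)$ for some $\kappa>1+2a/v$. Take a small closed ball around $0$, and choose $\tau>0$ so that $\tau W\ge\|x\|_\infty^\kappa$ on its boundary. The function $\|x\|_\infty^\kappa-\tau W$ is positive at all sufficiently small $x\ne0$. It therefore attains its maximum at an interior point $x^*\neq0$.

Choose $i$ with $|x_i^*|=\|x^*\|_\infty$. Then $|x_i|^\kappa-\tau W$ is smooth near $x^*$ and has a maximum there. Hence $\mathcal L|x_i|^\kappa\le\tau\mathcal LW\le0$ at $x^*$. But at that point

$$\mathcal L|x_i|^\kappa\ge\kappa|x_i|^{\kappa+4}\left(\tfrac12v(\kappa-1)-a\right)>0,$$

a contradiction. ∎

Suppose that $f$ and $\Sigma$ are homogeneous of degrees $5$ and $6$, and that $W$ has finite order. Then $-\mathcal L\operatorname{in}(W)$ is either zero or the initial form of $-\mathcal LW$. A local SOS certificate of finite order $k$ therefore gives

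$$\text{a nonzero SOS form } U \text{ of degree } k \text{ such that } -\mathcal LU \text{ is SOS.} \tag{7}$$

If $f$ and $\Sigma$ have additional terms of higher order, (7) holds for the operator built from their leading terms.

## IV. ANALYSIS OF RANDOM NETWORKS

### A. The Networks and Their Quadratic Lyapunov Function

Fix an integer $D\ge1$ and let $n$ be a multiple of $4$. Draw $D$ independent uniform permutations of $\{1,\dots,n\}$ and cut each into consecutive blocks of four. These $Dn/4$ blocks are the *edges*, and each index lies in exactly $D$ of them. Give each edge $E$ an independent uniform sign $b_E\in\{\pm1\}$, and write $x_E=\prod_{i\in E}x_i$.

The *network* is the system (3) with drift

$$f_i(x)=-x_i^5+\frac6D\,x_i\sum_{E\ni i}b_Ex_E. \tag{8}$$

"With high probability" means with probability tending to one as $n\to\infty$ with $D$ fixed. The first step is a standard sparsity estimate.

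**Proposition 6.** *There is $\alpha=\alpha(D)\in(0,1)$ such that, with high probability, every nonempty set $S$ of indices contains*

1. *fewer than $4|S|/9$ edges if $|S|\le\alpha n$;*
2. *fewer than $2|S|$ edges if $|S|\le D^{-2/5}n$.*

*Proof.* Fix $\vartheta\in\{4/9,2\}$ and a size $m$. Put $\beta=m/n$ and $t=\lceil\vartheta m\rceil$. Any $t$ given blocks lie in a given $m$-set with probability at most $\beta^{4t}$. So the probability that some $m$-set contains $t$ edges is at most

$$\binom nm\binom{Dn/4}{t}\beta^{4t}\le\left(\frac e\beta\right)^m\left(\frac{eD\beta^3}{4\vartheta}\right)^t .$$

Let $\zeta=(e/\beta)(eD\beta^3/(4\vartheta))^\vartheta$. If $\zeta\le\frac12$, then the second base is less than one, and the bound is at most $\zeta^m$.

For $\vartheta=4/9$, $\zeta$ is a constant multiple of $\beta^{1/3}$, so $\zeta\le\frac12$ for $\beta\le\alpha(D)$. For $\vartheta=2$, we have $\zeta=e^3D^2\beta^5/64\le\frac12$ for $\beta\le D^{-2/5}$. In both cases the bound is at most $2^{-m}$, and it tends to zero for fixed $m$. Its sum over the relevant $m$ tends to zero by dominated convergence. ∎

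Next, the random signs make the coupling almost invisible to $|x|^2$. The passage from discrete to real vectors is in the spirit of Bilu and Linial [17].

**Proposition 7.** *For every $\gamma\in(0,1)$ there is $D$ such that, with high probability, $|p-M_6|\le\gamma M_6$ on all of $\mathbb R^n$.*

*Proof.* Define the multilinear form

$$T(u^1,u^2,u^3,u^4)=\frac1{24}\sum_Eb_E\sum_{(i,j,k,l)}u^1_iu^2_ju^3_ku^4_l,$$

where the inner sum runs over the orderings of $E$. Then $M_6-p=(24/D)\,T(G(x),x,x,x)$.

First let $u^1,\dots,u^4\in\{0,\pm1\}^n$. Each edge contributes at most $1$ in absolute value, so

$$|T|\le D\min_j|\operatorname{supp}u^j|.$$

Conditionally on the edges, Hoeffding's inequality gives $\Pr(|T|>2n\sqrt D)\le2e^{-8n}$. There are $81^n$ quadruples, so with high probability $|T|\le2n\sqrt D$ for all of them.

Suppose that all four supports lie in a set $S$. Use the last bound if $|S|>D^{-2/5}n$, and Proposition 6(2) otherwise. In both cases

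$$|T|\le\eta D|S|,\qquad\eta=2D^{-1/10}.$$

Now let $x\in\mathbb R^n$. Put $u(t)_i=\operatorname{sign}(x_i)\mathbf 1_{\{|x_i|>t\}}$ and $N(t)=|\operatorname{supp}u(t)|$. These supports are nested, and

$$x=\int_0^\infty u(t)\,dt,\qquad G(x)=\int_0^\infty3t^2u(t)\,dt.$$

With $d\mu=3t_1^2\,dt_1\cdots dt_4$, multilinearity gives

$$|T(G(x),x,x,x)|\le D\int\min\{\eta N(t_{\min}),\,N(t_{\max})\}\,d\mu .$$

Note that $\mu([0,a]^4)=a^6$. Fix $\rho\in(0,1)$. The region $t_{\min}\ge\rho t_{\max}$ contributes to the integral at most

$$\eta\int N(\rho t_{\max})\,d\mu=\eta\rho^{-6}M_6.$$

The remaining region contributes at most

$$\sum_i\mu\{t\in[0,|x_i|]^4:t_{\min}<\rho|x_i|\}\le(\rho^3+3\rho)M_6\le4\rho M_6 .$$

Thus $|p-M_6|\le24(\eta\rho^{-6}+4\rho)M_6$. Take $\rho=\gamma/192$, and then take $D$ so large that $24\eta\rho^{-6}\le\gamma/2$. ∎

### B. A Lower Bound on the Order of a Certificate

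Let $f^+$ and $\mathcal L^+$ be the drift and operator obtained by replacing every $b_E$ with $+1$. This subsection shows that SOS forms of low degree cannot distinguish $\mathcal L$ from $\mathcal L^+$.

Throughout the subsection, $\sigma\ge0$ is arbitrary, the event in Proposition 6(1) is assumed, and

$$K=\lfloor\alpha n/16\rfloor\ge4 .$$

**Proposition 8.** *There is a linear map $\Gamma$ on polynomials of degree at most $K$, which multiplies each monomial by $0$ or $\pm1$, such that:*

1. *$\Gamma$ sends nonzero SOS polynomials to nonzero SOS polynomials;*
2. *$\Gamma(M_2U)=M_2\,\Gamma U$ if $\deg U\le K-2$;*
3. *$\Gamma\mathcal LU=\mathcal L^+\Gamma U$ if $\deg U\le K-4$.*

*Proof.* We first recall the construction of [12], [13]. For a family $\mathcal F$ of edges, let $\partial\mathcal F$ be the set of indices that it covers an odd number of times. If $|\mathcal F|\le4K$, then $\mathcal F$ covers a set $S$ of size at most $\alpha n$, so $|S|\ge9|\mathcal F|/4$. At least $2|S|-4|\mathcal F|$ indices are covered exactly once. Hence

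$$|\partial\mathcal F|\ge|\mathcal F|/2\qquad\text{whenever }|\mathcal F|\le4K. \tag{9}$$

Call a set $S$ with $|S|\le K$ *derivable* if $S=\partial\mathcal F$ for some family with $|\mathcal F|\le4K$. By (9), such a family has at most $2K$ edges. It is unique, by (9) applied to the symmetric difference of two candidates. Put $\chi(S)=\prod_{E\in\mathcal F}b_E$ if $S$ is derivable, and $\chi(S)=0$ otherwise. In particular, $\chi(\emptyset)=1$ and $\chi(E)=b_E$.

If $S'$ is derivable and $|S|,|S\triangle S'|\le K$, then

$$\chi(S\triangle S')=\chi(S)\chi(S'). \tag{10}$$

Indeed, taking symmetric differences of families shows that $S$ is derivable exactly when $S\triangle S'$ is, and that the signs multiply.

For a multi-index $\nu$ with $|\nu|\le K$, write $\chi_\nu=\chi(\{i:\nu_i\text{ odd}\})$. Define

$$\Gamma x^\nu=\chi_\nu x^\nu .$$

Property 2 is immediate.

For property 1, let $h=\sum h_\nu x^\nu$ have degree at most $K/2$. By (10), the relation $\chi_{\nu+\nu'}\ne0$ is an equivalence relation on multi-indices of degree at most $K/2$. Choose a representative $\nu_J$ in each class $J$. By (10) again,

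$$\Gamma(h^2)=\sum_J\Big(\sum_{\nu\in J}\chi_{\nu+\nu_J}\,h_\nu x^\nu\Big)^2 .$$

Every factor $\chi_{\nu+\nu_J}$ here is $\pm1$, so this sum of squares vanishes only if $h=0$.

For property 3, direct differentiation gives

$$\mathcal Lx^\nu=x^\nu\Big[-\sum_i\nu_ix_i^4+\frac{\sigma^2}2\Big(\Big(\sum_i\nu_ix_i^2\Big)^2-\sum_i\nu_ix_i^4\Big)+\frac6D\sum_E\Big(\sum_{i\in E}\nu_i\Big)b_Ex_E\Big].$$

The first two terms in the bracket do not change the parity of any exponent. For the third, (10) gives $\Gamma(b_Ex_Ex^\nu)=b_E^2\chi_\nu x_Ex^\nu=\chi_\nu x_Ex^\nu$. Hence $\Gamma\mathcal Lx^\nu=\chi_\nu\mathcal L^+x^\nu$. ∎

The network with positive signs moves outward along the ray through $\mathbf 1=(1,\dots,1)$. The form $\Gamma U$ may vanish on that ray, so the next proposition must cover semidefinite forms.

**Proposition 9.** *No nonzero nonnegative form $U$ of degree $k\ge1$ satisfies $\mathcal L^+U\le0$ on $\mathbb R^n$.*

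*Proof.* We have $f^+(\mathbf 1)=5\cdot\mathbf 1$. The Jacobian of $f^+$ at $\mathbf 1$ is

$$H=I+\frac6D\sum_E\mathbf 1_E\mathbf 1_E^T\succeq I,$$

where $\mathbf 1_E$ is the indicator vector of $E$. This matrix is symmetric and has $\mathbf 1$ as an eigenvector, so it preserves $\mathbf 1^\perp$.

Use linear coordinates $x=t\mathbf 1+z$ with $z\perp\mathbf 1$. Write $U=\sum_{j=m}^kt^{k-j}w_j(z)$, where $w_j$ is a form of degree $j$ and $w=w_m\neq0$. Since $U\ge0$, also $w\ge0$.

At $t=1$, up to errors $O(|z|^2)$, the $(t,z)$-components of $f^+$ are $(5,Hz)$ and those of $G$ are $(1,3z)$. Euler's identity then gives

$$\mathcal L^+U(\mathbf 1+z)=5(k-m)w+\nabla w^THz+\tfrac12\sigma^2c_{k,m}w+O(|z|^{m+1}),$$

where

$$c_{k,m}=(k-m)(k-m-1)+6m(k-m)+9m(m-1)\ge0.$$

Let $z_0$ maximize $w$ on the unit sphere of $\mathbf 1^\perp$. Then $w(z_0)>0$ and $\nabla w(z_0)=mw(z_0)z_0$, so $\nabla w(z_0)^THz_0\ge mw(z_0)$. Consequently

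$$\mathcal L^+U(\mathbf 1+\tau z_0)\ge kw(z_0)\tau^m+O(\tau^{m+1}),$$

which is positive for small $\tau>0$. ∎

**Theorem 10.** *Let $U$ be a nonzero SOS form of degree $k\ge1$, and let $s\ge0$ be an integer. If $-M_2^s\mathcal LU$ is SOS, then $k+2s+4>K$.*

*Proof.* Suppose that $k+2s+4\le K$. By Proposition 8, $\Gamma U$ is a nonzero SOS form of degree $k$, and

$$-M_2^s\mathcal L^+\Gamma U=\Gamma(-M_2^s\mathcal LU)$$

is SOS. Thus $\mathcal L^+\Gamma U\le0$, contradicting Proposition 9. ∎

### C. Certificates under Small Noise

The general bound on uniform denominators in [16] depends on the ratio between the maximum and the minimum of a form on the sphere. That ratio is of order $n^2$ here. Sparsity gives a bound that is linear in $n$.

Define the *weight* of a form $F=\sum F_\nu x^\nu$ as $\max_i\sum_{\nu:\nu_i>0}|F_\nu|$.

**Proposition 11.** *For all $\theta,\Lambda>0$ there is $A>0$, independent of $n$, with the following property. If $F$ is a sextic form of weight at most $\Lambda$ and $F\ge\theta M_6$, then $M_2^sF$ is SOS for every integer $s\ge An$.*

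*Proof.* Let $Y=F-\frac\theta2M_6$. Let $\widehat Y$ be obtained from $Y$ by replacing each monomial $\xi^\nu$ with $\prod_i\mathrm{He}_{\nu_i}(\xi_i)$, where $\mathrm{He}_j$ are the monic Hermite polynomials of the standard Gaussian measure.

This changes each monomial by a polynomial of degree at most $4$ in the same variables. The change is bounded by $c_0\sum_{i:\nu_i>0}(1+\xi_i^4)$ for an absolute constant $c_0$. Hence

$$\widehat Y(\xi)\ge\sum_i\Big[\frac\theta2\xi_i^6-c_0(\Lambda+\theta)(1+\xi_i^4)\Big]\ge-A_0n,$$

where $A_0>0$ depends only on $\theta$ and $\Lambda$.

Let $\xi$ be a standard Gaussian vector and $N=2s+6$. Integration by parts gives $\mathbb E[\widehat Y(\xi)g(\xi)]=\mathbb E[(Y(\partial)g)(\xi)]$ for every polynomial $g$. Also $\mathbb E(\xi^Tx)^{2j}=(2j-1)!!\,M_2^j$. Therefore

$$\mathbb E\big[(\widehat Y(\xi)+A_0n)(\xi^Tx)^N\big]=(N-1)!!\,M_2^s\big[N(N-2)(N-4)Y+A_0nM_2^3\big].$$

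The left side is an average of squares with nonnegative weights. It has a positive semidefinite Gram matrix and is therefore SOS. So $M_2^s(Y+\delta M_2^3)$ is SOS for some $0<\delta\le A_0n/(2s)^3$.

Take $A=(A_0/(4\theta))^{1/3}$. For $s\ge An$ we have $\delta\le\theta/(2n^2)$, so $\frac\theta2M_6-\delta M_2^3$ is SOS by (2). Multiplying it by $M_2^s$ and adding gives the claim. ∎

The next statement holds for every quintic system with bounded coupling and the same stability margin, whether random or not.

**Proposition 12.** *Consider (3) with a homogeneous quintic drift such that $p\ge\frac34M_6$ and $p$ has weight at most $\Lambda$. There is $A=A(\Lambda)$ such that, with $s=\lceil An\rceil$, the following holds. If $\sigma^2\le1/(2s+1)$, then (S) is feasible at degree $O(n)$ on the standard domain for the cost $q=\lambda M_2^sM_6/8$.*

*Proof.* The form $F=p-\frac58M_6$ satisfies $F\ge\frac18M_6$ and has weight at most $\Lambda+1$. Choose $A$ by Proposition 11, so that $M_2^sF$ is SOS. With $r=s+1$, differentiation gives

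$$-\tfrac12\mathcal LM_2^r=rM_2^s\Big(p-\frac{2s+1}2\sigma^2M_6\Big)+rs\sigma^2M_2^{s-1}(M_2M_6-M_4^2). \tag{11}$$

By (1) and the bound on $\sigma^2$, the right side is $rM_2^s(F+\frac18M_6)$ plus an SOS form. It remains SOS after $q/\lambda$ is subtracted. Proposition 1 now applies, and every polynomial in its proof has degree $O(n)$. ∎

### D. The Noise Threshold

The preceding bounds combine into the main result.

**Theorem 13.** *Fix $\gamma\in(0,\frac14]$. There are an integer $D$ and constants $c,C>0$ such that, with high probability, the network (3), (8) has the following properties simultaneously for all $\sigma,\lambda>0$.*

*(a) $|p-M_6|\le\gamma M_6$. If $\sigma^2\le1$, then $\mathcal LM_2\le-\frac12M_6$. In that case (P) is feasible on the standard domain, with a quadratic $\Psi_l$, for every cost satisfying $q\le\lambda M_6/4$ there.*

*(b) If $\sigma^2\ge C/n$, there is no local SOS certificate. Hence (S) is infeasible at every degree, for every SOS cost, every domain and every exit cost.*

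*(c) There is an SOS cost, independent of $\sigma$ and satisfying the bound in (a), for which (S) is feasible on the standard domain at degree $O(n)$ whenever $\sigma^2\le c/n$.*

*(d) At any noise level, if (S) is feasible for an SOS cost $q$, then $\deg\Psi_l\ge cn$ and $q$ has order at least $cn$.*

*Proof.* Choose $D$ by Proposition 7. Assume the events of Propositions 6 and 7, and let $n$ be large.

(a) By (4), $-\frac12\mathcal LM_2\ge\frac14M_6$ when $\sigma^2\le1$. Apply Proposition 1 with $r=1$.

(b) If $|x_i|=\|x\|_\infty$, then $|x_E|\le x_i^4$ for every edge, so $x_if_i\ge-7x_i^6$. Also $\Sigma_{ii}=\sigma^2x_i^6$. Take $C=500/\alpha$. By Proposition 5, a local SOS certificate has order

$$k\le1+14/\sigma^2\le1+0.028\,\alpha n\le K/2. \tag{12}$$

On the other hand, (7) and Theorem 10 give $k>K-4$. These bounds are incompatible for large $n$. The statement about (S) follows from Proposition 3.

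(c) The weight of $p$ is at most $1+(6/D)\cdot4D=25$. Apply Proposition 12, with $c$ small enough that $c/n\le1/(2s+1)$.

(d) By Proposition 3, (7) and Theorem 10, the polynomial $W=1-\Psi_l$ has order $k>K-4$. By (6), near the origin

$$0\le q\le-\lambda\mathcal LW/\Psi_l=O(|x|^{k+4}).$$

Both claims follow after decreasing $c$ if necessary. ∎

**Remark 14.** The quadratic solutions that the hierarchy misses can be nearly optimal. Let $\sigma^2\le1$, and put $a_\pm=2-\sigma^2\pm2\gamma$ and $\gamma'=\gamma(1-\gamma)a_-/a_+$. On the unit ball take

$$q=\lambda\gamma a_-M_6,\qquad\psi=1-\gamma,\qquad\Psi_l=1-\gamma M_2,\qquad\Psi_u=1-\gamma'M_2.$$

Since $a_-M_6\le-\mathcal LM_2\le a_+M_6$, this pair is feasible for (P). The resulting upper and lower bounds on the value function have ratio

$$\frac{\log\Psi_l}{\log\Psi_u}\le\frac{a_+}{(1-\gamma)^2a_-}=1+O(\gamma).$$

### E. Consequences

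In this subsection, fix a network for which the proof of Theorem 13 applies. The first corollary shows that the failure does not depend on an exact choice of coefficients.

**Corollary 15.** *Let $C/n\le\sigma^2\le1$. There is $\delta>0$ with the following property. Consider a polynomial system with drift $f'+O(|x|^6)$ and diffusion matrix $\Sigma'+O(|x|^7)$, where $f',\Sigma'$ are homogeneous of degrees $5,6$ and their coefficients are within $\delta$ of those of $f,\Sigma$. Then $M_2$ is a strict local Lyapunov function for this system, and there is no local SOS certificate.*

*Proof.* The first claim holds because $-\mathcal LM_2$ is a positive definite form. For the second, Proposition 5 applies with constants that tend to $7$ and $\sigma^2$ as $\delta\to0$. For small $\delta$, any certificate therefore has order at most $K/2+1\le K-4$.

Suppose that certificates exist along a sequence $\delta\to0$. Pass to a subsequence on which their order is constant and their normalized initial forms converge. The cone of SOS forms of a fixed degree is closed, so the limit satisfies (7) for the original network. This contradicts Theorem 10. ∎

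Exponential stability and a quadratic cost do not restore a uniform degree bound.

**Corollary 16.** *Let $C/n\le\sigma^2\le1$ and $\delta>0$. On the standard domain, use the drift $f-\delta x$ and the cost $q=\lambda(\delta M_2+M_6/8)$. This system satisfies $\mathcal LM_2\le-2\delta M_2$, and (P) has a quadratic solution. However, each fixed level of (S) is infeasible for all sufficiently small $\delta$.*

*Proof.* The first two claims follow from (4) and Proposition 1. Suppose that one level of (S) is feasible along a sequence $\delta\to0$. By (5b), (5c) and (5e), $0\le\Psi_l\le1$ on the ball, so the coefficients of $\Psi_l$ are bounded.

Each term in the preordering representations of (5a) and (5b) is nonnegative on a ball or half-ball, and is bounded there by the whole sum. The SOS multipliers are therefore bounded as well. A subsequential limit satisfies the SOS versions of (5a)–(5c) with $\delta=0$. This contradicts Proposition 3 and Theorem 13(b). ∎

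The usual remedy for a missing SOS certificate is to multiply by a power of $|x|^2$. This works here, but only with an exponent linear in $n$. The Gram matrices in the full monomial basis then have exponential size.

**Corollary 17.** *Let $C/n\le\sigma^2\le1$, and take $q=\lambda M_6/8$ on the standard domain. Modify (S) by multiplying the polynomial in (5a) by $M_2^s$. The least $s$ for which the modified program is feasible at some degree is $\Theta(n)$.*

*Proof.* Suppose that it is feasible. The proof of Proposition 3 shows that $W=1-\Psi_l$ is positive definite with $\mathcal LW\le0$ near $0$, and that $W$ and $-M_2^s\mathcal LW$ are initially SOS. So (12) holds, and Theorem 10 applied to $\operatorname{in}(W)$ gives $s>K/4-2$.

Conversely, take $\Psi_l=1-\frac12M_2$ and $F=p-\frac58M_6$. The polynomial in (5a) is

$$F+\tfrac12(1-\sigma^2)M_6+\tfrac1{16}M_2M_6.$$

By Proposition 11, its product with $M_2^s$ is SOS for some $s=O(n)$. The other constraints hold as in Proposition 1. ∎

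Without noise, the same argument gives the degree needed in the converse theorem of [5] for these networks.

**Corollary 18.** *The system $\dot x=f(x)$ has the Lyapunov function $|x|^2$. The least degree of a positive definite polynomial $W$ such that $W$ and $-\dot W$ are SOS is $\Theta(n)$.*

*Proof.* Take $\sigma=0$. The lower bound follows from (7) and Theorem 10. The upper bound follows from (11) with $W=M_2^{s+1}$. ∎

## V. AN EXPLICIT EXAMPLE

The constants in Section IV are large, but the failure already occurs with three states. Use (3) with $n=3$ and

$$f_i=-x_i^5-x_i(x_i^2-x_j^2)(x_i^2-x_k^2),\qquad\{i,j,k\}=\{1,2,3\}. \tag{13}$$

Then

$$-\tfrac12\mathcal LM_2=\mathcal R+(1-\tfrac12\sigma^2)M_6,\qquad\mathcal R=\sum_ix_i^2(x_i^2-x_j^2)(x_i^2-x_k^2).$$

Here $\mathcal R$ is Robinson's form, which is nonnegative by Schur's inequality. The facts about $\mathcal R$ used below are classical [18], and direct checks are included.

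**Proposition 19.** *For the system (3), (13), the following hold.*

1. *If $\sigma^2<2$, then (P) has a quadratic solution on the standard domain for $q=\lambda(1-\frac12\sigma^2)M_6$.*
2. *If $\sigma^2<\frac74$, then (S) is feasible on the standard domain for $q=\lambda(\frac78-\frac12\sigma^2)M_6$.*
3. *If $\sigma^2>\frac74$, there is no local SOS certificate. Hence (S) is infeasible at every degree, for every SOS cost and every domain.*

*Proof.* Parts 1 and 2 follow from Proposition 1 with $r=1$ and the identity

$$\mathcal R+\tfrac18M_6=\tfrac18\sum_ix_i^2(3x_i^2-2x_j^2-2x_k^2)^2 .$$

For part 3, Proposition 5 applies with $a=2$ and $v=\sigma^2$. A certificate has even order at most $1+4/\sigma^2<4$, so the form $U$ in (7) is quadratic. The operator $\mathcal L$ commutes with signed permutations of the coordinates. Averaging $U$ over them gives a positive multiple of $M_2$, so $-\mathcal LM_2$ must be SOS.

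Define a linear functional $\ell$ on sextic forms by

$$\ell(x_i^6)=8,\qquad\ell(x_i^4x_j^2)=6,\qquad\ell(x_1^2x_2^2x_3^2)=3,$$

with $\ell=0$ on monomials that have an odd exponent. Cubic monomials with different parity patterns are orthogonal under $\ell$. The monomial $x_1x_2x_3$ is alone in its pattern, and for each of the other three patterns

$$\ell\big(x_i^2(y_1x_i^2+y_2x_j^2+y_3x_k^2)^2\big)=\tfrac12(4y_1+3y_2+3y_3)^2+\tfrac32(y_2-y_3)^2 .$$

Thus $\ell$ is nonnegative on SOS forms. But $\ell(\mathcal R)=-3$ and $\ell(M_6)=24$, so

$$\ell(-\tfrac12\mathcal LM_2)=21-12\sigma^2<0,$$

a contradiction. ∎

## VI. CONCLUSION

The guarantees of [1], [2] are conditional on feasibility, and this condition cannot be replaced by the existence of a polynomial solution, even a quadratic one. On typical sparse quintic networks with SOS costs, passing from nonnegativity to sums of squares reduces the admissible noise variance from a constant to $\Theta(1/n)$. Raising the degree does not recover the loss, and multiplying by a power of $|x|^2$ requires an exponent linear in $n$.

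The systems that fail at every degree have zero linearization. For exponentially stable systems, Corollary 16 shows only that no uniform degree bound exists, and it would be useful to know how fast the required degree grows. The constant in the threshold of Theorem 13 also remains to be determined.

## REFERENCES

[1] Y. P. Leong, M. B. Horowitz, and J. W. Burdick, "Suboptimal stabilizing controllers for linearly solvable system," arXiv:1509.07922, 2015.

[2] Y. P. Leong, M. B. Horowitz, and J. W. Burdick, "Linearly solvable stochastic control Lyapunov functions," *SIAM J. Control Optim.*, vol. 54, 2016. Numbering follows arXiv:1410.0405.

[3] H. J. Kappen, "Linear theory for control of nonlinear stochastic systems," *Phys. Rev. Lett.*, vol. 95, 2005.

[4] E. Todorov, "Efficient computation of optimal actions," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[5] A. A. Ahmadi and P. A. Parrilo, "Stability of polynomial differential equations: Complexity and converse Lyapunov questions," arXiv:1308.6833, 2013.

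[6] A. A. Ahmadi and B. El Khadir, "On algebraic proofs of stability for homogeneous vector fields," arXiv:1803.01877, 2018.

[7] J. Liu and M. Fitzsimmons, "A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function," arXiv:2607.16171, 2026.

[8] A. Bahari Kordabad, R. Majumdar, H. J. Motwani, and S. Soudjani, "On certificates for almost sure reachability in stochastic systems," arXiv:2507.20194, 2025.

[9] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436, 2024.

[10] A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[11] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[12] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

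[13] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," in *Proc. IEEE FOCS*, 2008.

[14] A. Potechin and L. Yang, "A note on property testing sum of squares and multivariate polynomial interpolation," arXiv:1709.03198, 2017.

[15] C. Scheiderer, "Sums of squares of regular functions on real algebraic varieties," *Trans. Amer. Math. Soc.*, vol. 352, 2000.

[16] B. Reznick, "Uniform denominators in Hilbert's seventeenth problem," *Math. Z.*, vol. 220, 1995.

[17] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, 2006.

[18] M. D. Choi, T. Y. Lam, and B. Reznick, "Even symmetric sextics," *Math. Z.*, vol. 195, 1987.
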